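# Average Euclidean distance to a rectangular facility in $\mathbb R^n$. Closed forms and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine in which dimensions the average Euclidean distance from a demand point to a rectangle has a closed form. For every $n$ it is a finite expression in multiple polylogarithms of weight at most $\lfloor n/2\rfloor$. The main result is that, as a function of the center and the shape of the rectangle, it can be built locally from algebraic functions, exponentials, logarithms and holonomic functions of at most $d$ variables if and only if $n\leqslant 4d+3$. Arbitrary compositions and nondegenerate implicit equations are allowed. Thus the average distance is elementary exactly for $n\leqslant3$, dilogarithms and trilogarithms suffice for $n\leqslant7$, and for $n\geqslant8$ no collection of holonomic functions of one variable is enough. The positive part also shows that the classical mean distances in the unit cubes of dimensions 6 and 7 have closed forms.

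*Keywords:* Regional location; Average distance; Box integrals; Polylogarithms; Monodromy

## 1. The model

When a facility occupies a region, its distance to a customer is an average, and a location model needs a formula for it. For planar regions such formulas are given in [2–4]. Carrizosa, Muñoz-Márquez and Puerto [1] let both the center and the shape of a rectangle in $\mathbb R^n$ be decision variables. They proved that the resulting problem is convex and expressed its gradient through the average distances to the facets. They also pointed to the lack of an explicit objective function as the source of its difficulty.

The same question has its own history for the Euclidean norm and the unit cube [5–8]. Let $B_n$ be the mean distance from a vertex to a random point of the cube, and $\Delta_n$ the mean distance between two random points. Closed forms for $n\leqslant5$ are given in [6,7]. We know of none for $n\geqslant6$, although [7] treats even powers of the distance for $n=6$.

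This paper settles the question for rectangles and the Euclidean norm. Theorem 6 gives a formula in every dimension. Theorem 12, the main result, shows that special functions of exactly $\lfloor n/4\rfloor$ variables are needed.

The positive part is close to earlier work. The reduction to faces extends the gradient formulas of [1] and the method of [9]. It leads to non-Euclidean volumes, which Aomoto [10] wrote as iterated integrals and Rudenko [11] as multiple polylogarithms; see [12] for the analogous use in physics. We give a short direct proof of the version we need, and we use Rudenko's depth theorem to reduce the number of variables.

We know of no earlier result like the negative part. Some iterated integrals of length four are known not to reduce to classical polylogarithms [13], and monodromy is a classical obstruction to explicit formulas [14]. However, functions of one variable already realize every finitely generated linear monodromy group, so the abstract group cannot exclude them all. We use instead loops that collapse under maps to varieties of small dimension. Commutators killed by all maps to free groups appear in [15]. Our treatment of nested formulas follows the method of invariant forms of Ax [16], see also [17].

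We now fix the notation. For $c\in\mathbb R^n$ and $\alpha>\underline0$ let $R(c,\alpha)=\prod_{i=1}^n[c_i-\alpha_i,c_i+\alpha_i]$. The average distance from the demand point $x$ is

$$\overline R_x(c,\alpha)=\frac1{2^n\prod_i\alpha_i}\int_{R(c,\alpha)}\|u-x\|\,\mathrm du .$$

The multiple polylogarithm of *depth* $r$ and *weight* $m_1+\dots+m_r$ is

$$\mathrm{Li}_{m_1,\dots,m_r}(x_1,\dots,x_r)=\sum_{0<j_1<\dots<j_r}\frac{x_1^{j_1}\cdots x_r^{j_r}}{j_1^{m_1}\cdots j_r^{m_r}},$$

continued analytically by its usual iterated integral. The logarithm has weight one. A function is *polylogarithmic of weight $w$* if it is a finite sum of terms, each an algebraic function times a product of logarithms and multiple polylogarithms of algebraic functions, of total weight at most $w$. Polylogarithmic numbers are defined in the same way from algebraic numbers.

For the negative result we allow much more. A *special function of $d$ variables* is an entry of an invertible solution $Y$ of

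$$\mathrm dY=MY,\qquad \mathrm dM=M\wedge M,$$

where $M$ is a matrix of rational 1-forms on $\mathbb C^d$, near a point where $M$ is regular. These are the holonomic, or D-finite, functions at ordinary points. For $d=1$ they include the error function, the functions $\mathrm{Li}_m$, and the Bessel and generalized hypergeometric functions with fixed parameters.

**Definition 1.** An analytic function $f(t)$ on a connected open set has a *closed form of level $d$* if there are complex-valued analytic functions $f_1=f,f_2,\dots,f_N$ satisfying equations $\Phi_1=\dots=\Phi_N=0$ such that:

(i) each $\Phi_l$ is a polynomial in the variables $t_\mu,f_j$, in their exponentials, and in special functions of at most $d$ of these variables;

(ii) $\det(\partial\Phi_l/\partial f_j)$ does not vanish identically along the solution.

On a suitable open set, every finite formula made of algebraic functions, $\exp$, $\log$ and holonomic functions of at most $d$ variables is of this type. One takes an unknown for each intermediate result, and the Jacobian is triangular. If the arguments of a holonomic function are confined to a subvariety, one first replaces the function by its restriction, which is again holonomic [18]. Elementary functions have level 0.

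## 2. Properties of the average distance

### 2.1. General properties

Let $F$ be a $k$-dimensional polytope in a $k$-dimensional Euclidean space with an origin. For $\tau>0$ put

$$I_F(s)=\int_F(\tau+\|u\|^2)^{s/2}\,\mathrm du ,$$

with $I_F(s)=\tau^{s/2}$ if $k=0$. This integrates a power of the distance to a point at height $\sqrt\tau$ above the origin.

For a facet $G$, let $h_G$ be the signed distance from the origin to its hyperplane, positive when the origin is on the inner side. We regard $G$ as a polytope in that hyperplane, with origin at the foot of the perpendicular, and set $\tau_F=\tau$, $\tau_G=\tau_F+h_G^2$. Iterating, every face $G$ receives a number $\tau_G$, the squared distance from the point to its affine hull. The integral $I_G$ is always taken at $\tau_G$.

**Lemma 2.** *One has*

$$\frac{\partial}{\partial\tau}I_F(s)=\frac s2\,I_F(s-2),\tag{1}$$

$$(s+k)I_F(s)-s\tau I_F(s-2)=\sum_{G\text{ facet of }F}h_GI_G(s).\tag{2}$$

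**Proof.** The first identity is immediate. For the second, let $\rho^2=\tau+\|u\|^2$ and apply the divergence theorem to $\operatorname{div}(\rho^su)=(s+k)\rho^s-s\tau\rho^{s-2}$. ∎

Define

$$P_F=\begin{cases}\sqrt\tau\,I_F(-k-1),&k\text{ even},\\ I_F(-k),&k\text{ odd},\end{cases}$$

and call $\lceil k/2\rceil$ the *weight* of $F$. For a vertex, $P_F=1$. For even $k$, $P_F$ is the solid angle under which $F$ is seen.

**Lemma 3.** *Let $Q\subset\mathbb R^n$ be an $n$-dimensional polytope and $q$ a polynomial. Then $\int_Qq(u)\|u\|\,\mathrm du$ is a linear combination of the $P_F$, with coefficients algebraic in the data. Here $F$ runs over the proper faces whose affine hull is at a positive distance $\sqrt{\tau_F}$ from the origin.*

**Proof.** We may take $q$ homogeneous of degree $m$. The divergence theorem gives

$$(n+m+1)\int_Qq\|u\|=\sum_{F\text{ facet}}h_F\int_Fq\|u\| .$$

Only facets with $h_F\neq0$ contribute, and all their faces have $\tau>0$. On such a face, in orthonormal coordinates centered at its origin,

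$$(s+2)u_jq\rho^s=\partial_j(q\rho^{s+2})-\rho^{s+2}\partial_jq .$$

Since $s$ stays odd, induction on the dimension and the degree reduces everything to integrals $I_F(s)$ with odd $s$. Equation (2) can always be solved for $I_F(s-2)$, and it can be solved for $I_F(s)$ unless $s=-k$. Hence each $I_F(s)$ is a multiple of $P_F$ plus integrals over facets. ∎

### 2.2. As a function of the height

A complete flag $F=F_0\supset F_1\supset\dots\supset F_k$ of faces has successive signed distances $h_1,\dots,h_k$. Suppose that none is zero. Put $\ell_j=h_1^2+\dots+h_j^2$, $\ell_0=0$, and

$$\phi_1(z)=-\operatorname{artanh}\frac{h_1}{\sqrt{z+\ell_1}},\qquad \phi_j(z)=\arctan\left(\frac{h_j}{h_{j-1}}\sqrt{\frac{z+\ell_{j-2}}{z+\ell_j}}\right)\quad(j\geqslant2).$$

**Theorem 4.** *Let $k\geqslant1$, $w=\lceil k/2\rceil$ and $C_k=1\cdot3\cdots(2\lfloor k/2\rfloor-1)$, with $C_1=1$. Then*

$$P_F=\frac1{C_k}\sum\ \int_{\tau<z_1<\dots<z_w}\mathrm d\phi_{k-2w+2}(z_1)\cdots\mathrm d\phi_{k-2}(z_{w-1})\,\mathrm d\phi_k(z_w),\tag{3}$$

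*the sum being over the flags with nonzero distances.*

**Proof.** For odd $k$, (1) and (2) with $s=-k$ give

$$\frac{\partial P_F}{\partial\tau}=-\sum_G\frac{h_G}{2\tau\sqrt{\tau_G}}P_G=-\sum_G\phi_1'(\tau)P_G .$$

For even $k$, taking $s=-k-1$ gives

$$\frac{\partial P_F}{\partial\tau}=-\frac1{2\sqrt\tau}\sum_Gh_GI_G(-k-1).$$

Equation (2) for $G$, with $s=1-k$, reads

$$(k-1)\tau_GI_G(-k-1)=\sum_{G'\text{ facet of }G}\frac{h_{G'}}{\sqrt{\tau_{G'}}}P_{G'} .\tag{4}$$

Since $\phi_2'(\tau)=h_1h_2/\big(2\sqrt\tau\,(\tau+\ell_1)\sqrt{\tau+\ell_2}\big)$, it follows that

$$\frac{\partial P_F}{\partial\tau}=-\frac1{k-1}\sum_{G'\subset G}\phi_2'(\tau)P_{G'} .$$

In both cases $P_F\to0$ as $\tau\to\infty$. Integration from $\tau$ to $\infty$ and induction give (3). ∎

The square roots in (3) cannot in general be rationalized together. The next lemma uses only the fact that consecutive roots share a branch point.

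**Lemma 5.** *Let $e_0,\dots,e_w$ be distinct complex numbers and $y_j=(z-e_{j-1})/(z-e_j)$. Let each $\kappa_j$ be an integer combination of forms $\mathrm d\log\frac{z-p}{z-p'}$. For $\nu\in\{\frac12,\frac32,\dots\}$ and $\zeta$ near $e_0$, put*

$$J_\nu=\int (y_1^\nu\kappa_1)(z_1)\cdots(y_w^\nu\kappa_w)(z_w),$$

*where $z_1,\dots,z_w$ lie in this order on the segment from $e_0$ to $\zeta$. Then $J_{1/2}$ is a polylogarithmic function of weight $w$ of $\zeta$, the $e_j$ and the poles of the $\kappa_j$, defined over $\overline{\mathbb Q}$.*

**Proof.** We show by induction on $w$ that $J_\nu$ is an integer combination, the same for every $\nu$, of series

$$\frac{x_0^\nu}{\nu^{m_0}}\sum_{\nu\leqslant\mu_1\leqslant\dots\leqslant\mu_r}\frac{x_1^{\mu_1}\cdots x_r^{\mu_r}}{\mu_1^{m_1}\cdots\mu_r^{m_r}},\qquad m_0+\dots+m_r=w .\tag{5}$$

Here the $\mu_i$ are half-integers, $m_0\geqslant0$ and $m_1,\dots,m_r\geqslant1$. The $x_i$ are rational functions of the data, with chosen square roots. As $\zeta\to e_0$, the last one tends to zero and the others stay bounded.

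By multilinearity we may assume $\kappa_j=\mathrm d\log\frac{z-e_{j-1}}{z-p_j}$ with $p_j\ne e_{j-1}$.

Suppose first that $p_j=e_j$ for some $j$. Then $y_j^\nu\kappa_j=\mathrm d(y_j^\nu)/\nu$, and integration in $z_j$ gives

$$\frac1\nu\big(y_j(z_{j+1})^\nu-y_j(z_{j-1})^\nu\big),\qquad z_0=e_0,\quad z_{w+1}=\zeta .$$

Now $y_jy_{j+1}=(z-e_{j-1})/(z-e_{j+1})$. So for $j<w$ the first term yields an integral of the same type with $e_j$ deleted. For $j=w$ it yields $y_w(\zeta)^\nu$ times such an integral, or just $y_1(\zeta)^\nu$ if $w=1$. The second term yields an integral with $e_{j-1}$ deleted if $j>1$, and vanishes if $j=1$. The point $e_0$ is never deleted. By induction we obtain series (5), all with $m_0\geqslant1$.

Suppose next that $p_j\ne e_j$ for all $j$. Put $\lambda_j=y_j(p_j)$ and $\lambda=\prod_j\lambda_j$. A direct computation gives

$$\lambda_j^{-1}y_j\kappa_j=\kappa_j-\mathrm d\log y_j .$$

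Therefore $J_\nu-\lambda^{-1}J_{\nu+1}$ is a signed sum of integrals covered by the first case. Since $|J_\mu|\leqslant C(C|\zeta-e_0|)^\mu$ for some constant $C$,

$$J_\nu=\sum_{\mu\geqslant\nu}\lambda^{\nu-\mu}\big(J_\mu-\lambda^{-1}J_{\mu+1}\big)$$

for $\zeta$ near $e_0$. This is again a combination of series (5).

Finally take $\nu=\frac12$ and split the sums according to which indices coincide. Writing $\mu_i=j_i/2$ and selecting odd $j_i$ by averaging over signs, we obtain multiple polylogarithms whose arguments are products of the $\pm\sqrt{x_i}$. ∎

We shall use three known facts.

**(F1)** (Rudenko [11, Theorem 1.1].) Every multiple polylogarithm of weight $w\geqslant2$ is a linear combination of multiple polylogarithms of depth at most $\lfloor w/2\rfloor$ and of products of polylogarithms of lower weight. The new arguments are algebraic functions of the old ones, and logarithms and constants are allowed as factors.

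**(F2)** (See [19,20].) Polylogarithmic functions and numbers of weight three can be written with $\log$, $\mathrm{Li}_2$ and $\mathrm{Li}_3$ only.

**(F3)** (Regularization, see [21].) If a polylogarithmic function of one variable, of weight $w$ and defined over $\overline{\mathbb Q}$, has a finite limit at an algebraic point, then the limit is a polylogarithmic number of weight $w$.

**Theorem 6.** *(a) Near every point outside a hypersurface, $\overline R_x(c,\alpha)$ is polylogarithmic of weight $\lfloor n/2\rfloor$.*

*(b) Let the facility be uniform on an $n$-dimensional polytope in $\mathbb R^n$. Let the demand be a finite mixture of point masses and uniform distributions on polytopes. If all coordinates and weights are algebraic, the average Euclidean distance is a polylogarithmic number of weight $\lfloor n/2\rfloor$.*

**Proof.** In both cases the difference between the server and the demand has a density that is polynomial on each of finitely many polytopes. By Lemma 3 and Theorem 4, it suffices to treat one integral in (3), where $w\leqslant\lceil(n-1)/2\rceil=\lfloor n/2\rfloor$.

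The form $\mathrm d\phi_j$ is $\pm\frac12$ or $\pm\frac{\mathrm i}2$ times $v^{1/2}\mathrm d\log\frac v{1-v}$. Here $v$ is the Möbius function with values $0,1,\infty$ at $-\ell_{j-2},-\ell_{j-1},-\ell_j$, and $\ell_{-1}=\infty$. These points are distinct, and in (3) the pole of each $v$ is the zero of the next. The substitution $z\mapsto1/(z-\mathrm i)$ makes all the points and the path finite. Up to algebraic factors independent of $z$, the forms then become $\theta_j=y_j^{1/2}\kappa_j$, as in Lemma 5.

Let $\Psi(\zeta)$ be the upper unitriangular matrix whose $(i,j)$ entry, for $0\leqslant i<j\leqslant w$, is the iterated integral of $\theta_{i+1},\dots,\theta_j$ from $e_i$ to $\zeta$. By Lemma 5 and analytic continuation of each row, this entry is polylogarithmic of weight $j-i$. Since $\mathrm d\Psi_{ij}=\Psi_{i,j-1}\theta_j$, the iterated integral from $\zeta_0$ to $\zeta_1$ is the $(0,w)$ entry of $\Psi(\zeta_0)^{-1}\Psi(\zeta_1)$. This proves (a). With (F3) applied at the two ends of the path, it proves (b). ∎

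**Corollary 7.** *Near every point outside a hypersurface, $\overline R_x$ has a closed form of level $\lfloor n/4\rfloor$.*

**Proof.** Consider one multiple polylogarithm of weight $w\leqslant\lfloor n/2\rfloor$ in Theorem 6(a). If $w=1$ it is a logarithm. Otherwise apply (F1) and induction on $w$. For independent arguments, it becomes a polynomial in logarithms and in functions $Y\circ\varphi$. Here $\varphi$ is an algebraic map to a variety of dimension at most $\lfloor w/2\rfloor\leqslant\lfloor n/4\rfloor$, and $Y$ is an entry of a solution of a strictly triangular system of logarithmic forms on that variety.

Our arguments may lie where this identity degenerates. In that case perturb them by $\varepsilon$ in a generic direction and let $\varepsilon\to0$. Near a stratum $z_1=\dots=z_m=0$ of a normal crossings compactification, a fundamental solution has the form $Y_0\prod_jz_j^{N_j}$, with $N_j$ nilpotent and $Y_0$ holomorphic. The restriction of $Y_0$ to the stratum solves a system of the same kind [22]. Thus the terms free of $\varepsilon$ and $\log\varepsilon$ give an identity of the same type, on varieties of no larger dimension. ∎

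### 2.3. As a function of the shape

From now on $F=\prod_{i=1}^k[-a_i',a_i]$. The *parameters* are the independent variables $\tau,a_i,a_i'$. Everything below also holds when all $a_i'$ are fixed at zero; the faces lying in a hyperplane $u_i=0$ then contribute nothing and are omitted. In both settings the $\tau_G$ are distinct irreducible polynomials in the parameters.

If $k$ is odd, write $F\to G$ when $G$ is a facet, at distance $h$, and put

$$\omega_{FG}=\mathrm d\operatorname{artanh}\frac h{\sqrt{\tau_G}} .$$

If $k$ is even, write $F\to G$ when $G$ is the intersection of two adjacent facets, at distances $h,h'$, and put

$$\omega_{FG}=\frac1{k-1}\,\mathrm d\arctan\frac{hh'}{\sqrt{\tau_F\tau_G}} .$$

Arrows starting at the even-dimensional faces of $F$ are defined in the same way. Every arrow lowers the weight by one. Note that

$$1-\frac{h^2}{\tau_G}=\frac{\tau_F}{\tau_G},\qquad 1+\frac{h^2h'^2}{\tau_F\tau_G}=\frac{(\tau_F+h^2)(\tau_F+h'^2)}{\tau_F\tau_G}\tag{6}$$

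in the respective cases. For even $k$ the next theorem is a case of Schläfli's formula, see [10].

**Theorem 8.** *For $k\geqslant1$ one has $\mathrm dP_F=\sum_{F\to G}P_G\,\omega_{FG}$.*

**Proof.** Moving a facet $G$ gives $\partial I_F(s)/\partial h_G=I_G(s)$, as in [1]. For odd $k$ this says $\partial P_F/\partial h_G=P_G/\sqrt{\tau_G}$, as required. For even $k$ use (4) and

$$\frac\partial{\partial h}\arctan\frac{hh'}{\sqrt{\tau(\tau+h^2+h'^2)}}=\frac{h'\sqrt\tau}{(\tau+h^2)\sqrt{\tau+h^2+h'^2}} .$$

So the two sides agree on each $\partial/\partial h$. By homogeneity both vanish on $2\tau\,\partial/\partial\tau+\sum h\,\partial/\partial h$. Hence they are equal. ∎

Call a smooth connected complex quasi-projective variety $X$ *admissible for $F$* if it has a dominant morphism to the parameter space and every $\sqrt{\tau_G}$ is a regular, nowhere vanishing function on it. By (6), each $\omega$ is then a constant multiple of $\mathrm d\log v$ for a regular, nowhere vanishing function $v$.

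If $F$ has weight $w$, define a linear form $S_F$ on $H_1(X)^{\otimes w}$ by $S_F=1$ for a vertex and

$$S_F(g_1\otimes\dots\otimes g_w)=\sum_{F\to G}\left(\int_{g_1}\omega_{FG}\right)S_G(g_2\otimes\dots\otimes g_w).$$

If $\sigma$ is given as an iterated commutator of $w$ loops, let $\hat\sigma\in H_1(X)^{\otimes w}$ be the same iterated bracket of their homology classes, with $[u,v]=u\otimes v-v\otimes u$.

**Lemma 9.** *Let $X$ be admissible for $F$.*

*(a) The forms attached to the different arrows are linearly independent in $H^1(X,\mathbb C)$.*

*(b) Analytic continuation along an iterated commutator $\sigma$ of $w$ loops changes $P_F$ into $P_F+S_F(\hat\sigma)$.*

**Proof.** (a) Take a combination with zero periods, and write it as $\sum c_l\,\mathrm d\log v_l$ with the $c_l$ independent over $\mathbb Q$. All winding numbers of each $v_l$ vanish. So $v_l$ has no zero or pole on a smooth compactification, and it is constant. Thus the combination is zero as a form.

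Each $\omega_{GG'}$ is a nonzero rational form in the parameters times $\sqrt{\tau_G\tau_{G'}}$, or times $\sqrt{\tau_{G'}}$ if $\dim G$ is odd. These radicands are distinct modulo squares, so their roots are linearly independent over the rational functions. Hence all coefficients vanish.

(b) By Theorem 8, all the $P_G$ continue along every path in $X$. Let $\pi_1(X)$ act on their branches on the left. Induction on $w$ gives

$$(g_1-1)\cdots(g_w-1)P_F=S_F(g_1\otimes\dots\otimes g_w).$$

Indeed, the differential of $(g_2-1)\cdots(g_w-1)P_F$ is $\sum S_G(g_2\otimes\dots\otimes g_w)\,\omega_{FG}$. The result is a constant, so any product of $w+1$ factors $g-1$ annihilates $P_F$. Modulo such products, $\sigma-1$ is the iterated bracket of the elements $g_j-1$ in the group ring. ∎

## 3. Determining the least number of variables

We first show that any closed form restricts the monodromy. We then construct a loop that violates the restriction.

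Given a closed form as in Definition 1, collect the matrices of all its special functions and exponentials into one block-diagonal matrix $Y$, with $\mathrm dY=MY$. Consider the field generated by the $t_\mu$, the $f_j$ and the entries of $Y$. By implicit differentiation it is stable under $\partial_\mu=\partial/\partial t_\mu$. Consequently, after shrinking the domain, closed forms of level $d$ are preserved by differentiation as well as by algebraic operations.

**Lemma 10.** *Let $K$ be a field of algebraic functions, finite over $\mathbb C(t)$. Suppose that $f$ and its derivatives span a finite-dimensional space over $K$, and that $f$ has a closed form of level $d$.*

*Then there are a smooth connected affine variety $X$, whose function field contains $K$, and finitely many morphisms $z_i:X\to Z_i$ to smooth quasi-projective varieties of dimension at most $d$, with the following property. If $\sigma$ lies in the commutator subgroup of $\pi_1(X)$ and is null-homotopic in every $Z_i$, then continuation along some positive power of $\sigma$ leaves $f(t)$ unchanged. One may replace $X$ by any nonempty affine open subset.*

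**Proof.** Assume $f\neq0$. Let $\mathcal E$ be the field generated by $K$, the $f_j$ and the entries of $Y$. Let $X$ be a smooth affine variety with function field $\mathcal E$, small enough that all the objects below are regular and $Y$ is invertible. The arguments of the $i$th special function define a morphism $z_i$ from $X$ to the set $Z_i$ where its system is regular.

In this proof $\mathrm d$ is the exterior derivative on $X$. The $\partial_\mu$ are vector fields on $X$, and the equation $\mathrm dY=MY$ need only hold along them.

*Step 1: a basis of 1-forms.* Put $\eta=Y^{-1}(\mathrm dY-MY)$. Then $\eta(\partial_\mu)=0$, and $\mathrm dM=M\wedge M$ gives

$$\mathrm d\eta=-\eta\wedge\eta .\tag{7}$$

Choose entries $\epsilon_1,\dots,\epsilon_m$ of $\eta$ forming a basis of the complex span of all its entries. Write $\eta=\sum N_l\epsilon_l$, where the $N_l$ are linearly independent constant matrices.

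By (7) and Cartan's formula, the Lie derivative of $\epsilon_l$ along $\partial_\mu$ is zero. Hence the $\epsilon_l$ are independent over $\mathcal E$. Otherwise, take a shortest relation, with one coefficient equal to 1. Its Lie derivatives show that every $\partial_\mu$ kills all its coefficients, so they are constants, a contradiction.

Let $\xi$ be a vector field with $\xi t_\mu=0$ for all $\mu$ and $\eta(\xi)=0$. It kills $K$ and obeys the chain rule on the entries of $Y$. Applying it to $\Phi_l=0$ gives $\sum_j(\partial\Phi_l/\partial f_j)\,\xi f_j=0$. Thus $\xi f_j=0$ for all $j$, and $\xi=0$.

It follows that the $\mathrm dt_\mu$ and the $\epsilon_l$ form a basis of the rational 1-forms on $X$. Let $\partial_\mu,\xi_l$ be the dual basis. By (7), $[\partial_\mu,\xi_l]=0$.

*Step 2: a representation.* Let $y$ be a column, with first entry $f$, of derivatives of $f$ forming a basis of their $K$-span. Then $\partial_\mu y=\Lambda_\mu y$ with matrices $\Lambda_\mu$ over $K$. The form $\Lambda=\sum\Lambda_\mu\mathrm dt_\mu$ satisfies $\mathrm d\Lambda=\Lambda\wedge\Lambda$, because the entries of $y$ are independent over $K$.

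Let the columns of $U$, starting with $y$, be a basis over $\mathbb C$ of the solutions of $\partial_\mu v=\Lambda_\mu v$ with entries in $\mathcal E$. They are independent over $\mathcal E$. Each $\xi_l$ kills $K$ and commutes with the $\partial_\mu$, so it maps solutions to solutions. Hence $\xi_lU=UL_l$ with $L_l$ constant, and

$$\mathrm dU-\Lambda U=U\eta',\qquad\eta'=\sum L_l\epsilon_l .$$

Differentiating gives $\mathrm d\eta'=-\eta'\wedge\eta'$. Compare the coefficients of the independent forms $\epsilon_j\wedge\epsilon_l$ here and in (7). We find that the $N_l$ span a Lie algebra $\mathfrak w$, and that $N_l\mapsto L_l$ is a representation of it.

*Step 3: monodromy.* Let $W$ be the simply connected complex Lie group of $\mathfrak w$. Let $\varrho$ and $\varrho'$ be its representations given by the $N_l$ and the $L_l$. Take as base point of $X$ the point obtained by evaluating all functions at a generic $t_0$.

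By (7) there is a map $C$ from the universal cover of $X$ to $W$ with $C^{-1}\mathrm dC=\eta$ and $C=1$ at the base point. Continuation along a loop $\sigma$ multiplies $C$ on the left by an element $c_\sigma$. The matrices

$$Y\varrho(C)^{-1}\qquad\text{and}\qquad U\varrho'(C)^{-1}$$

solve the systems with matrices $M$ and $\Lambda$ in every direction on $X$. By uniqueness of solutions, the first entry of the second matrix is the continuation of $f(t)$.

If $\sigma$ is null-homotopic in every $Z_i$, the first matrix is unchanged along $\sigma$, since the exponential blocks have no monodromy. Thus $\varrho(c_\sigma)=1$. If $\sigma$ is in the commutator subgroup, then also $c_\sigma\in[W,W]$.

By the theorems of Levi and Lie, $[\mathfrak w,\mathfrak w]$ is the semidirect sum of a semisimple algebra and an ideal of nilpotent matrices. So $\varrho([W,W])$ is the semidirect product of a complex semisimple group and a unipotent group, and its fundamental group is finite. As $[W,W]$ covers it, $c_\sigma$ has finite order. The corresponding power of $\sigma$ leaves $U\varrho'(C)^{-1}$ unchanged. ∎

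The next lemma is the geometric core of the argument. Under a map to $Z$, either a small loop around a divisor becomes trivial, or the divisor goes to the boundary of $Z$, which has smaller dimension. Each use of this alternative costs two units of weight, that is, four dimensions of the rectangle.

**Lemma 11.** *Let $r\geqslant1$, let $F$ have dimension $4r-1$ or $4r$, and let $X$ be admissible for $F$. Let $z_i:X\to Z_i$ be finitely many morphisms to smooth quasi-projective varieties of dimension less than $r$. Then there is an iterated commutator $\sigma$ of $2r$ loops, null-homotopic in every $Z_i$, such that $S_F(\hat\sigma)\neq0$.*

**Proof.** We use induction on $r$. Choose arrows $F\to F'\to F''$ and a hypersurface $D$ in the parameter space as follows.

- If $\dim F=4r-1$, obtain $F'$ by setting $u_1=a_1$, and $F''$ by also setting $u_2=a_2$, $u_3=a_3$. Let $D=\{\tau=0\}$.
- If $\dim F=4r$, obtain $F'$ by setting $u_1=a_1$, $u_2=a_2$, and $F''$ by also setting $u_3=a_3$, $u_4=a_4$. Let $D=\{\tau+a_1^2=0\}$.

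In both cases $\dim F''=4r-4$. The parameters of $F''$, namely $\tau_{F''}$ and the remaining $a_i,a_i'$, are still independent on $D$.

By resolution of singularities, choose smooth projective compactifications $\overline Z_i$ with simple normal crossings boundaries. Choose also a smooth projective $\overline X\supset X$ to which the $z_i$ and the parameter map, with values in projective space, extend. Some irreducible divisor $E\subset\overline X\setminus X$ dominates $D$.

Replace $E$ by a small Zariski open subset of itself. Then it is smooth, it meets no other component of $\overline X\setminus X$, and it is admissible for $F''$. The forms attached to the arrows from $F''$ downwards are regular near $E$.

Let $\beta$ be the boundary of a small disc transversal to $E$. By (6), $\omega_{FF'}$ has a nonzero residue along $E$, so

$$\int_\beta\omega_{FF'}\ne0 .\tag{8}$$

If $r=1$ the maps $z_i$ are constant. Take $\sigma=[\beta,g]$. As a function of the loop $g$, the number $S_F(\hat\sigma)$ is the period of a fixed combination of the forms $\omega$, in which $\omega_{F'F''}$ has the coefficient (8). By Lemma 9(a), some $g$ gives a nonzero period.

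Let $r\geqslant2$. After shrinking $E$ again, each index $i$ is of one of two kinds.

*First kind: $z_i(E)\subset Z_i$.* The small disc is mapped into $Z_i$, so $\beta$ is null-homotopic there.

*Second kind: $z_i(E)$ lies in the boundary.* Then it lies in a Zariski open subset $T_i$ of a boundary stratum, and $\dim T_i<r-1$. We choose $T_i$ so that the boundary components through it have global equations near it. The part of a tubular neighborhood of $T_i$ that lies in $Z_i$ is then homeomorphic to a product of $T_i$ with punctured discs.

Apply the induction hypothesis to $F''$, to $E$, and to the maps $E\to T_i$ of the second kind. It gives an iterated commutator of $2r-2$ loops in $E$, null-homotopic in every $T_i$, on whose bracket $S_{F''}$ does not vanish.

The normal bundle of $E$ is trivial over a bouquet of loops. We can therefore push these loops slightly off $E$ into $X$, keeping a common base point. Let $\sigma'$ be the same commutator of the pushed loops. The periods entering $S_{F''}$ do not change, so

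$$S_{F''}(\hat\sigma')\ne0 .\tag{9}$$

For $i$ of the second kind, the pushed loops are mapped into the product of $T_i$ with punctured discs. The $T_i$-component of $\sigma'$ is null-homotopic by construction. The other components are null-homotopic because $\sigma'$ is a commutator and their fundamental groups are abelian. Hence $\sigma'$ is null-homotopic in $Z_i$.

Thus, for every loop $g$, the loop

$$\sigma=[[\beta,g],\sigma']$$

is null-homotopic in all the $Z_i$. Its bracket is

$$\hat\sigma=\beta\otimes g\otimes\hat\sigma'-g\otimes\beta\otimes\hat\sigma'-\hat\sigma'\otimes\beta\otimes g+\hat\sigma'\otimes g\otimes\beta .$$

So $S_F(\hat\sigma)$ is again the period along $g$ of a fixed combination of the forms $\omega$. The form $\omega_{F'F''}$ is paired only with the second tensor factor. Since $2r-1\geqslant3$, the loop $g$ occupies that place only in the first term. The coefficient of $\omega_{F'F''}$ is therefore the product of (8) and (9), which is not zero. By Lemma 9(a), some $g$ gives $S_F(\hat\sigma)\neq0$. ∎

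**Theorem 12.** *Let $x\in\mathbb R^n$ and let $d\geqslant0$ be an integer.*

*(a) If $n\leqslant4d+3$, then $\overline R_x(c,\alpha)$ has a closed form of level $d$ near every point outside a hypersurface.*

*(b) If $n\geqslant4d+4$, it has no closed form of level $d$ on any open set. The same holds for $\alpha\mapsto\overline R_x(x,\alpha)$, the average distance from the center.*

**Proof.** Part (a) is Corollary 7. For (b), take $x=\underline0$ and suppose that a closed form exists. With $a_i=\alpha_i+c_i$ and $a_i'=\alpha_i-c_i$, the function

$$V=\int_{\prod_{i=1}^n[-a_i',a_i]}\|u\|\,\mathrm du$$

has a closed form of level $d$. For the distance from the center, symmetry gives the same conclusion with $a_i=\alpha_i$ and $a_i'=0$.

Put $k=4d+3<n$, and shrink the domain so that $a_n\ne0$. Differentiating $V$ once in each of $a_n,\dots,a_{k+1}$ gives $I_F(1)$,  where

$$F=\prod_{i=1}^k[-a_i',a_i],\qquad\tau=a_{k+1}^2+\dots+a_n^2 .$$

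By (1), applying $(2a_n)^{-1}\partial/\partial a_n$ a further $2d+2$ times gives a nonzero constant multiple of $I_F(-k)=P_F$. So $P_F$ has a closed form of level $d$.

Let $K$ be generated by the variables and the $\sqrt{\tau_G}$. By Theorem 8, all derivatives of $P_F$ lie in the $K$-span of the $P_G$. Lemma 10 applies, and after shrinking, its variety $X$ is admissible for $F$.

Lemma 11 with $r=d+1$ gives a commutator $\sigma$, null-homotopic in every $Z_i$, with $S_F(\hat\sigma)\ne0$. By Lemma 9(b), continuation along $\sigma^q$ adds $qS_F(\hat\sigma)$ to $P_F$, for every $q\geqslant1$. This contradicts Lemma 10. ∎

**Corollary 13.** *The average Euclidean distance from a point to a rectangle in $\mathbb R^n$ is elementary if and only if $n\leqslant3$. For $n\leqslant7$ it can be written with algebraic functions, $\log$, $\mathrm{Li}_2$ and $\mathrm{Li}_3$. For $n\geqslant8$ it cannot be written with algebraic functions and holonomic functions of one variable, however they are composed.*

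**Proof.** Use Theorem 6(a) and (F2) for the positive statements, and Theorem 12(b) with $d=0,1$ for the negative ones. ∎

**Remark 14.** The weight in Theorem 6(a) is also optimal. As above, differentiation produces $P_F$ with $\dim F=n-1$, of weight $w=\lfloor n/2\rfloor$, and $S_F\neq0$ by Lemma 9(a). On the other hand, on a suitable $X$, any product of $w$ operators $g-1$ annihilates a given polylogarithmic function of smaller weight, together with its derivatives.

## 4. An example

Consider $B_6$, the mean distance from a vertex of the unit cube in $\mathbb R^6$. Let $I_k$ and $P_k$ refer to $[0,1]^k$ with $\tau=6-k$. Then $B_6=\frac67I_5(1)$, and (2) becomes

$$(s+k)I_k(s)-s(6-k)I_k(s-2)=kI_{k-1}(s).$$

Eliminating as in Lemma 3 gives

$$B_6=\frac{\sqrt6}7+5\operatorname{arsinh}\frac1{\sqrt5}-\frac{30}7\arcsin\frac15-\frac{19}6P_3+\frac{67\sqrt2}{56}P_4+\frac3{56}P_5 .$$

Here $\phi_1=-\operatorname{artanh}(z+1)^{-1/2}$ and $\phi_j=\arctan\sqrt{(z+j-2)/(z+j)}$ for $j\geqslant2$. By Theorem 4,

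$$P_3=6\int_{3<z_1<z_2}\mathrm d\phi_1\,\mathrm d\phi_3,\qquad P_4=8\int_{2<z_1<z_2}\mathrm d\phi_2\,\mathrm d\phi_4,$$

$$P_5=40\int_{1<z_1<z_2<z_3}\mathrm d\phi_1\,\mathrm d\phi_3\,\mathrm d\phi_5 .$$

The first two integrals can be rationalized and give dilogarithms. The third involves $\sqrt{z+1}$, $\sqrt{z+3}$ and $\sqrt{z+5}$. These define a curve of genus one, so no substitution rationalizes all three. This obstacle does not occur in (3) for $n\leqslant5$. Lemma 5 nevertheless reduces $P_5$ to multiple polylogarithms of weight three. We omit the long expanded expression.

**Corollary 15.** *For every $n$, the numbers $B_n$ and $\Delta_n$ are polylogarithmic of weight $\lfloor n/2\rfloor$. In particular, $B_6$, $B_7$, $\Delta_6$ and $\Delta_7$ are polynomials, with algebraic coefficients, in logarithms, dilogarithms and trilogarithms of algebraic numbers.*

**Proof.** Apply Theorem 6(b) to the unit cube, with the demand at a vertex or uniform on the cube, and use (F2). ∎

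## 5. Conclusions

For the Euclidean norm and a finite demand set, the objective function of the location and shape problem of [1] has an explicit expression in every dimension. Already for one demand point, any closed form in the sense of Definition 1 needs holonomic functions of $\lfloor n/4\rfloor$ variables, and this number suffices. Formulas in holonomic functions of one variable therefore end exactly at dimension seven.

The negative result concerns the average distance as a function of the rectangle. It does not exclude a simpler expression for an individual number such as $B_8$, which would be a question of transcendence theory. It also does not cover formulas involving non-holonomic functions such as the gamma function.
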